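# The Cost of Uniform Stability in Adaptive Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a compact set of matrices can be covered by $O(\rho^{-d})$ balls of radius $\rho$, and that noise of size $\delta$ should cause a recovery error of $O(\delta^\alpha)$, where $0<\alpha<1$. Let $D=d/(1-\alpha)$. By results of Li, Lee, and Bresler, more than $D$ random measurements suffice for one matrix, and more than $2D$ suffice for all matrices in the set. We study how much of this gap can be closed, in the worst case over such sets. No choice of fixed measurements improves on $2D$, even if the decoder returns a list of any fixed size. With two rounds of measurements and fixed $\alpha$, the sample complexity is $D+\Theta(\sqrt D)$. With sequential measurements it lies between $D+\frac43-\frac{4}{\alpha D}$ and $\lfloor D\rfloor+3$, and $D+O(\log D)$ sequential rank-1 measurements suffice. The lower bounds come from explicit sets on which every scheme fails. The upper bounds are existence results, with constants that depend on the set and the matrix size.

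## 1 Introduction

A matrix can be recovered from few linear measurements if it is known to belong to a small constraint set. When the measurements are noisy, there are two kinds of guarantees. Single point stability concerns one matrix, fixed before the measurements are drawn. Uniform stability concerns all matrices in the set at once.

Li, Lee, and Bresler [1] proved guarantees of both kinds from covering numbers alone. Suppose that $O(\rho^{-d})$ balls of radius $\rho$ cover the constraint set, and that the target error at noise level $\delta$ is $O(\delta^\alpha)$. Put
$$D=\frac{d}{1-\alpha}.$$
Their Theorems 4.1 and 4.5, with their Lemma A.3, give single point stability for $m>D$ and uniform stability for $m>2D$, using $m$ unstructured or rank-1 measurements. For unstructured measurements, the uniform count goes back to Hunt and Kaloshin [2]. Barański, Gutman, and Śpiewak [3] showed that the pointwise exponent is sharp. Riegler et al. [4] obtained Hölder decoders for rank-1 measurements, with the same factor of two between their two counts.

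In all these works the measurements are fixed in advance. Another line of work lets them depend on earlier data. On convex symmetric sets, deterministic adaptivity reduces the error by at most a factor of two (see [5]). For sparse vectors, randomized adaptive schemes reduce the logarithmic dependence on the ambient dimension [6, 7]. On an algebraic variety of dimension $d$, $d$ generic noise-free measurements leave finitely many candidates (see [8]), which one further measurement can separate. In a discrete communication problem, Orlitsky [9] showed that interaction can save a factor of two. These results do not apply to a set of which only the covering numbers are known.

In this paper, we ask how far the uniform count $2D$ can be lowered by designing the measurements or adapting them. Our contributions, all in the worst case over sets with the above covering bound, are the following.

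(i) Fixed measurements require $m\ge 2D$, even for list decoding. Below $2D$ they can confine the unknown matrix to a neighborhood of an affine subspace, and we find the threshold for each dimension of that subspace.

(ii) Two rounds of measurements require $m\ge D+\sqrt D-2/\alpha$, and $m>D+2\sqrt D$ suffices. The lower bound is our main result.

(iii) Sequential measurements require $m\ge D+\frac43-\frac4{\alpha D}$, and $m>D+2$ suffices. With rank-1 measurement matrices, $m>D+16\ln(D+1)+3$ suffices.

Thus adaptivity removes the factor of two, but for large $D$ it does not reach the single point count. The lower bounds concern specially constructed sets, and do not apply to the usual sets of sparse or low-rank matrices.

Several ingredients have earlier sources. Lemma A.1 adapts Wolff's lattice example of a Furstenberg set [10] to affine functions of several variables. Counting affinely independent points in a fiber is a familiar argument for Furstenberg sets [11] and in list decoding [12]. The rank-2 slicing estimate is a quantitative form of a known principle, proved by the Fourier method of Falconer [13] (see also [14, Theorem 1.6]), and it uses coverings in the style of Katz and Tao [15]. The reduction to differences of nearly rank 1 in Lemma B.2 is inspired by list decoding arguments over finite fields [16].

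## 2 Problem Statement

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The $i$th entry of a vector $a$ is $a^{(i)}$. The covering number $N_S(\rho)$ is the least number of closed balls of radius $\rho$ that cover $S$. A subset of $\mathbb R^n$ is regarded as a set of $n_1\times n_2$ matrices whenever $n_1n_2\ge n$.

A *dyadic* number has the form $2^{-i}$ with $i\ge0$ an integer. For noise levels we take $i\ge1$. We write $f\lesssim g$ if $f\le Cg$, where $C$ may depend on the fixed parameters and the constraint set, but not on scales or data. We write $f\lessapprox g$ if $f\lesssim(\log(2/\delta))^Cg$.

### 2.2 Adaptive Matrix Recovery

Fix $d>0$ and $0<\alpha<1$, and let $D=d/(1-\alpha)$. We make one assumption on the constraint set.

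**(A1)** $\Omega$ is a nonempty compact subset of the unit ball of $\mathbb R^{n_1\times n_2}$, and $N_\Omega(\rho)\lesssim\rho^{-d}$ for $0<\rho\le1$.

The data are $y_j=\langle A_j,X_0\rangle+e_j$ for $j=1,\dots,m$, where $X_0\in\Omega$ and $|e_j|\le\delta$. A *scheme* specifies each $A_j$, with $\|A_j\|\le1$, as a function of $y_1,\dots,y_{j-1}$. It may depend on $\Omega$. We consider three models.

1. *One round:* all $A_j$ are fixed.
2. *Two rounds:* for some $k$, the first $k$ matrices are fixed, and the rest depend only on $y_1,\dots,y_k$.
3. *Sequential:* there is no restriction.

More generally, a scheme has *type* $(k_0,k,\ell)$, where $k_0+k+\ell=m$, if it makes $k_0$ sequential measurements, then one round of $k$, and then one round of $\ell$. Two-round schemes have type $(0,m-\ell,\ell)$ for some $\ell$. For $m\ge 2$, every scheme has type $(m-2,1,1)$.

### 2.3 Stability

Given data $y\in\mathbb R^m$ and the matrices $A_j$ that they determine, the feasible set is
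$$F(y,\delta)=\{X\in\Omega:\ |\langle A_j,X\rangle-y_j|\le\delta\text{ for all }j\}.$$

**Definition 2.1.** A scheme is *uniformly $\alpha$-stable* on $\Omega$ if $\operatorname{diam}F(y,\delta)\lesssim\delta^\alpha$ for all $y$ and all $0<\delta\le1$.

For such a scheme, minimizing the largest residual over $\Omega$ gives error $O(\delta^\alpha)$. Conversely, no decoder has worst-case error below half the diameter of a feasible set. For one round, this is the uniform stability of [1] with $\varepsilon=O(\delta^\alpha)$.

It is enough to check dyadic $\delta$. It is also enough that the norms $\|A_j\|$ be uniformly bounded, since rescaling only changes the constant.

## 3 Covering Number and Hausdorff Content

The propositions of this section are proved in Appendix A.

### 3.1 Sets That Confuse Every Scheme

A scheme *confuses* some points if they all produce the same noise-free data. The first proposition turns noise-free examples into constraint sets.

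**Proposition 3.1.** Let $0<\alpha'<\alpha$ and $0<d'<d$. For small dyadic $\delta$, let $E_\delta\subset\mathbb R^n$ be nonempty, uniformly bounded sets with
$$N_{E_\delta}(\rho)\lesssim(\delta^{\alpha'}\rho)^{-d'}\qquad\text{for }\delta^{1-\alpha'}\le\rho\le1.\tag{1}$$
Then there is a set $\Omega\subset\mathbb R^n$ satisfying (A1) such that, for all small dyadic $\delta$, every point of $\delta^{\alpha'}E_\delta$ is within $\delta$ of $\Omega$.

Rescaling the data preserves the type of a scheme. Suppose that every scheme of some type confuses two points of $E_\delta$ at distance at least $1/2$. Then every scheme of that type has a feasible set in $\Omega$ with
$$\operatorname{diam}F(y,\delta)\ge\tfrac12\delta^{\alpha'}-2\delta,\tag{2}$$
so it is not uniformly $\alpha$-stable.

A fixed bounded set $E$ with $N_E(\rho)\lesssim\rho^{-s}$ and $s<D$ satisfies (1) when $(\alpha',d')$ is close to $(\alpha,d)$. Indeed, both bounds are powers of $\rho$, so it suffices to compare them at the two endpoints.

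**Proposition 3.2.** Let $m,q,J$ be positive integers and let $s>mq/(q+1)$. There are $\kappa>0$ and a bounded set $E\subset\mathbb R^{m+q}$ with $N_E(\rho)\lesssim\rho^{-s}$ that have the following property. Every one-round scheme with $m$ measurements confuses a subset of $E$ that cannot be covered by the $\kappa$-neighborhoods of $J$ affine subspaces of dimension less than $q$.

The next proposition is our main construction.

**Proposition 3.3.** Let $m=k_0+k+\ell$. Let $L\ge3$ and $P\ge P_0(m)$ be integers, and put $w=1/(PL^{\ell+2})$. There is a set $E\subset\mathbb R^{m+1}$, contained in a ball of radius $O(1)$ about the origin, such that every scheme of type $(k_0,k,\ell)$ confuses two points of $E$ at distance at least $1/2$. Moreover,
$$N_E(\rho)\lesssim\rho^{-m}\qquad\text{for }\rho\le1,\tag{3}$$
$$N_E(\rho)\lesssim(P\rho)^{-m}+P^\ell\min\{1,P/L\}^k\rho^{-(m-\ell)}\qquad\text{for }\rho\le w.\tag{4}$$
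All constants depend only on $m$.

The set consists of a sphere of radius $O(1/P)$ and a lattice-like part. Before the last round, the data leave an affine subspace of dimension $\ell+1$ undetermined. An adversary shifts this subspace slightly, keeping it across the small sphere, until it meets the lattice-like part in an $O(1/P)$-net of directions. The last round leaves one direction undetermined, and a line in that direction joins a point of the net to the sphere.

### 3.2 Hausdorff Content

For the sequential upper bounds, we cover the feasible set with balls of different sizes.

**Definition 3.4.** For $S$ in the unit ball, $s>0$, and dyadic $\delta$, let $r_s(S,\delta)$ be the minimum of $(\sum_\nu\rho_\nu^s)^{1/s}$ over finite covers of $S$ by balls with dyadic radii $\rho_\nu\in[\delta,1]$.

This quantity is at most $1$ and is nonincreasing in $s$. Under (A1),
$$r_s(\Omega,\delta)\lesssim\delta^{1-d/s}.\tag{5}$$

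For $R\ge1$, call a finite set an *$(s,R)$-set* if it has at most $R^s$ points in total, and at most $(4\tau)^s$ points in each ball of radius $\tau\ge1$.

**Proposition 3.5.** Take a cover that attains $r=r_s(S,\delta)$, and a radius $\rho$ that occurs in it. The centers of the balls of radius $\rho$, divided by $\rho$, form an $(s,r/\rho)$-set.

## 4 Main Results

The lower bounds allow arbitrary measurement matrices, and so cover all three measurement models of [1]. They hold even if the scheme may depend on $\delta$. In the upper bounds, one scheme works for all $\delta$.

### 4.1 One Round of Measurements

**Theorem 4.1.** Let $q$ and $J$ be positive integers.

1. Suppose that $m>(1+1/q)D$ and that $\Omega$ satisfies (A1). Then, for almost every $(A_1,\dots,A_m)$, every feasible set lies within $O(\delta^\alpha)$ of an affine subspace of dimension less than $q$.
2. Suppose that $m<(1+1/q)D$. Then there is a set $\Omega\subset\mathbb R^{m+q}$ satisfying (A1) on which no one-round scheme confines every feasible set to within $O(\delta^\alpha)$ of a union of $J$ such subspaces.

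For $q=1$, part 1 is the known uniform guarantee. Part 2 then says that neither designed measurements nor a list of $J$ estimates can improve it. We claim no novelty for the case $q=J=1$.

### 4.2 Two Rounds of Measurements

**Theorem 4.2.**

1. If $m<D+\sqrt D-2/\alpha$, then some set $\Omega\subset\mathbb R^{m+1}$ satisfying (A1) admits no uniformly $\alpha$-stable two-round scheme with $m$ measurements.
2. If $m>D+2\sqrt D$, then every set satisfying (A1) admits such a scheme.

### 4.3 Sequential Measurements

**Theorem 4.3.**

1. If $m<D+\frac43-\frac4{\alpha D}$, then some set $\Omega\subset\mathbb R^{m+1}$ satisfying (A1) admits no uniformly $\alpha$-stable sequential scheme with $m$ measurements.
2. If $m>D+2$, then every set satisfying (A1) admits such a scheme, with measurement matrices of rank at most 2.
3. If $m>D+16\ln(D+1)+3$, then every set satisfying (A1) admits such a scheme, with measurement matrices of rank at most 1.

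Rounding the first two parts gives the following.

**Corollary 4.4.** If $\alpha D>12$, the least number of sequential measurements that gives uniform $\alpha$-stability on every set satisfying (A1) is $\lfloor D\rfloor+2$ or $\lfloor D\rfloor+3$. It is $\lfloor D\rfloor+3$ whenever the fractional part of $D$ exceeds $\frac23+\frac4{\alpha D}$.

In this range, uniformity costs one or two measurements beyond the single point count $\lfloor D\rfloor+1$.

| Scheme | Necessary | Sufficient |
|---|---|---|
| One round | $m\ge2D$ | $m>2D$ [1, 2] |
| Two rounds | $m\ge D+\sqrt D-2/\alpha$ | $m>D+2\sqrt D$ |
| Sequential | $m\ge D+\frac43-\frac4{\alpha D}$ | $m>D+2$ |
| Sequential, rank-1 | $m\ge D+\frac43-\frac4{\alpha D}$ | $m>D+16\ln(D+1)+3$ |

*Table 1: Sample complexities for uniform $\alpha$-stability, in the worst case under (A1).*

## 5 Proofs of Main Results

### 5.1 Proof for One Round of Measurements

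*Proof of Theorem 4.1.* For part 1, let the $A_j$ have independent standard Gaussian entries. For dyadic $\delta$, let $\Omega_\delta$ be the set of centers of a minimal cover of $\Omega$ by balls of radius $\delta$. Call $(X_0,\dots,X_q)\in\Omega_\delta^{q+1}$ *spread* if each $X_i$, $i\ge1$, is farther than $\delta^\alpha$ from the affine hull of its predecessors.

Fix a spread tuple. Conditionally on the values for smaller $i$, the variable $\langle A_j,X_i-X_0\rangle$ is Gaussian with standard deviation at least $\delta^\alpha$. Hence, for fixed $K$, the probability that some spread tuple has $|\langle A_j,X_i-X_0\rangle|\le K\delta$ for all $i,j$ is
$$\lesssim\delta^{-(q+1)d}\,\delta^{(1-\alpha)qm}.$$
The total exponent is positive. By the Borel–Cantelli lemma, almost surely, for every integer $K$, this event occurs for only finitely many dyadic $\delta$.

Take $K\ge2+2\max_j\|A_j\|$. For small $\delta$ and every $y$, the points of $\Omega_\delta$ within $\delta$ of $F(y,\delta)$ then contain no spread tuple. A greedy selection therefore stops after at most $q$ points, and $F(y,\delta)$ lies within $\delta^\alpha+\delta$ of their affine hull. The remaining values of $\delta$ only affect the constant.

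For part 2, choose $s$ with $mq/(q+1)<s<D$, and apply Proposition 3.1 to the set of Proposition 3.2. For every scheme and small dyadic $\delta$, some feasible set is not within $\kappa\delta^{\alpha'}-\delta$ of any union of $J$ affine subspaces of dimension less than $q$. Since $\alpha'<\alpha$, the claim follows. ∎

### 5.2 Proof for Two Rounds of Measurements

The following lemma gives both adaptive lower bounds.

**Lemma 5.1.** Let $m=k_0+k+\ell$. If $m\ge D$, put
$$\Delta=m-D,\qquad\eta=\frac\Delta m,\qquad\beta=1-\frac\Delta{m-d}-\eta.$$
Suppose either that $m<D$, or that $m\ge D$, $\beta>0$, and
$$\Delta<\ell(1-\eta)+k\Big(\frac\beta{\ell+2}-\eta\Big).\tag{6}$$
Then some set $\Omega\subset\mathbb R^{m+1}$ satisfying (A1) admits no uniformly $\alpha$-stable scheme of type $(k_0,k,\ell)$.

*Proof.* If $m<D$, let $E$ be the unit sphere of $\mathbb R^{m+1}$, so that $N_E(\rho)\lesssim\rho^{-m}$. The matrices determined by $y=0$ annihilate two antipodal points of $E$. Proposition 3.1 and (2) give the claim.

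Now let $m\ge D$. Replace $(\alpha,d)$ by slightly smaller values $(\alpha',d')$. In the rest of this proof, $D,\Delta,\eta,\beta$ are computed from the new values. The strict inequalities persist, and now $\Delta>0$.

Put $\xi=\delta^{1-\alpha'}$. The right side of (1) equals
$$\Phi(\rho)=\xi^{-(D-d')}\rho^{-d'}.$$
Let $E_\delta$ be the set of Proposition 3.3 with
$$P=\lceil\xi^{-\eta}\rceil,\qquad L=\lceil\xi^{-\beta/(\ell+2)}\rceil.$$
Both tend to infinity as $\delta\to0$. Since $\eta+\beta=(D-d')/(m-d')<1$, we have $w\ge\xi$ for small $\delta$, and $w^{-(m-d')}\lesssim\xi^{-(D-d')}$. For $w\le\rho\le1$, it follows that
$$\rho^{-m}\le w^{-(m-d')}\rho^{-d'}\lesssim\Phi(\rho),$$
so (3) gives (1) in this range.

For $\xi\le\rho\le w$, both terms in (4) are constant multiples of powers of $\rho$, as is $\Phi$. It suffices to compare them at the endpoints.

- At $\rho=w$, both terms are at most $w^{-m}\lesssim\Phi(w)$, because $1\le P\le1/w$.
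- At $\rho=\xi$, we have $\Phi(\xi)=\xi^{-D}$. The first term is at most $\xi^{-m(1-\eta)}=\xi^{-D}$. The second is $O(\xi^{-h})$, where, by (6),
$$h=m-\ell(1-\eta)-k\Big(\frac\beta{\ell+2}-\eta\Big)<m-\Delta=D.$$

Thus (1) holds, and (2) completes the proof. ∎

*Proof of Theorem 4.2.* For part 1, by Lemma 5.1 we may assume that $0\le\Delta<\sqrt D-2/\alpha$. Since $d=(1-\alpha)D$, we have $m-d\ge\alpha m$. Therefore
$$m\beta\ge D-\frac\Delta\alpha>\Big(\Delta+\frac32+\frac1{2\alpha}\Big)^2-\frac\Delta\alpha\ge\Big(\Delta+\frac32\Big)^2.$$
In particular, $0<\beta\le1$. For $k_0=0$ and $k=m-\ell$, the right side of (6) equals
$$(\ell+2)+\frac{(m+2)\beta}{\ell+2}-2-\beta-\Delta\ \ge\ 2\sqrt{m\beta}-3-\Delta\ >\ \Delta.$$
So Lemma 5.1 applies for every $\ell=0,\dots,m$. The union of the resulting $m+1$ sets satisfies (A1) and defeats every two-round scheme.

For part 2, let $q=\lceil\sqrt D\rceil$ and $k=\lfloor(1+1/q)D\rfloor+1$. Then $k+q-1\le\lfloor D+2\sqrt D\rfloor+1\le m$. By Theorem 4.1, there are $\alpha_1\in(\alpha,1)$ and a first round of $k$ measurements with the following property. For all data $y$ and $\delta=2^{-i}$, the feasible set lies within $O(\delta^{\alpha_1})$ of a translate of a subspace $V_{y,i}$ of dimension at most $q-1$. If $q=1$, we are done.

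Otherwise, let $\mathcal B$ consist of $q-1$ Gaussian measurements. Its least singular value on a fixed nonzero subspace of dimension at most $q-1$ is below $t$ with probability $O(t)$. By a union bound over $i$, there are constants $K,c>0$, independent of $y$, and a realization $\mathcal B_y$ of norm at most $K$ such that
$$\|\mathcal B_y(V)\|\ge ci^{-2}\|V\|\qquad\text{for all }i\ge1\text{ and }V\in V_{y,i}.$$
Use $\mathcal B_y$ as the second round. If $X,X'$ remain feasible, then $X-X'$ is within $O(\delta^{\alpha_1})$ of some $V\in V_{y,i}$, and $\|\mathcal B_y(V)\|\lesssim\delta^{\alpha_1}$. Hence $\|X-X'\|\lesssim i^2\delta^{\alpha_1}\lesssim\delta^\alpha$. ∎

### 5.3 Proof for Sequential Measurements

Let $a,b,a',b'$ be independent standard Gaussian vectors. Fix $K$ such that each of $ab^T$ and $ab^T+a'b'^T$ has norm above $K$ with probability at most $1/8$.

In the next two lemmas, $(S_\delta)$ is any family of subsets of the unit ball, indexed by dyadic $\delta$. The constants do not depend on this family.

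**Lemma 5.2.** Suppose that either (a) $s\ge2$ and $s'=s-1$, or (b) $s>1$ and $s'=s-s/(s+16)$. There is a matrix $A$ with $\|A\|\le1$ such that, for all dyadic $\delta$ and all $y\in\mathbb R$,
$$r_{s'}\big(\{X\in S_\delta:|\langle A,X\rangle-y|\le\delta\},\delta\big)\lessapprox r_s(S_\delta,\delta).$$
Its rank is at most 2 in case (a), and at most 1 in case (b).

*Proof.* Let $B=ab^T+a'b'^T$ in case (a), and $B=ab^T$ in case (b). Fix $\delta=2^{-i}$ and a cover that attains $r=r_s(S_\delta,\delta)$. Let $\mathcal C_\rho$ be the set of centers of its balls of radius $\rho$. With $\gamma$ a standard Gaussian scalar, define
$$\Gamma_\rho(B)=\mathbb E_\gamma\Big|\sum_{X\in\mathcal C_\rho}e^{\mathrm i\gamma\langle B,X\rangle/\rho}\Big|.$$

Suppose that $\|B\|\le K$. If a ball of radius $\rho$ meets the slab $\{|\langle B,\cdot\rangle-z|\le K\delta\}$, its center $X$ satisfies $|\langle B,X\rangle-z|\le2K\rho$. Since $e^{-u^2/2}=\mathbb Ee^{\mathrm i\gamma u}$, the number of such balls is at most
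$$e^{2K^2}\sum_{X\in\mathcal C_\rho}e^{-(\langle B,X\rangle-z)^2/(2\rho^2)}\le e^{2K^2}\Gamma_\rho(B),$$
for every $z$. By Proposition 3.5 and Lemmas B.1 and B.3, we have $\mathbb E\Gamma_\rho(B)\lessapprox(r/\rho)^{s'}$. There are at most $i+1$ radii, so
$$\mathbb E\sum_\rho\rho^{s'}\Gamma_\rho(B)\lessapprox r^{s'}.$$
The sum exceeds $10i^2$ times its mean with probability at most $1/(10i^2)$. Some realization with $\|B\|\le K$ therefore avoids these events for all $i$. Take $A=B/K$, and keep the balls that meet the slab. ∎

**Lemma 5.3.** There are three sequential measurements of rank at most 1 such that, for all data and all dyadic $\delta$, the feasible part of $S_\delta$ has diameter $\lessapprox r_1(S_\delta,\delta)$.

*Proof.* Let $v$ be a top right singular vector of a nonzero matrix $Z$. Given $b$, the variable $a^TZb$ is Gaussian with standard deviation at least $\|Z\|_2|v^Tb|$. Consequently,
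$$\mathbb P\big[|a^TZb|\le t\|Z\|\big]\lesssim t\log(2/t)\qquad\text{for }0<t\le1.\tag{7}$$

For each $\delta=2^{-i}$ with $S_\delta$ nonempty, take a cover that attains $r=r_1(S_\delta,\delta)\ge\delta$. It has at most $r/\rho$ balls of radius $\rho$. Draw two independent copies $B_1,B_2$ of $ab^T$, and put $\Lambda=Mi^3$ for a large constant $M$.

Call two centers $X,X'$ of balls of the same radius $\rho$ *bad* if $\|X-X'\|>\Lambda r$ and $|\langle B_j,X-X'\rangle|\le4K\rho$ for $j=1,2$. By (7), the expected number of bad pairs at level $i$ is
$$\lesssim\sum_\rho\Big(\frac r\rho\Big)^2\Big(\frac\rho{\Lambda r}\log\frac{2\Lambda r}\rho\Big)^2\lesssim\frac{i\,(i+\log\Lambda)^2}{\Lambda^2}.$$
The sum over $i$ tends to zero as $M\to\infty$. We can thus fix $B_1,B_2$ of norm at most $K$ with no bad pair at any level. After measuring with $B_1/K$ and $B_2/K$, the feasible part of $S_\delta$ is covered by at most $i+1$ balls of radius $(\Lambda+1)r$, one for each $\rho$.

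Apply (7) to the differences of the centers of these balls, with a union bound over all pairs and all $i$. It gives a constant $c>0$, independent of the data, and a rank-1 matrix $B_3$ of norm at most $K$ such that
$$|\langle B_3,X-X'\rangle|\ge ci^{-5}\|X-X'\|$$
for every pair of centers at every level $i$. After measuring with $B_3/K$, any two feasible points are within $O(i^5\Lambda r)\lessapprox r$ of each other. ∎

*Proof of Theorem 4.3.* For part 1, by Lemma 5.1 we may assume that $0\le\Delta<\frac43-\frac4{\alpha D}$. Then $\alpha D>3$, so $m>3$. Moreover,
$$\eta\le\frac{\Delta}{\alpha D},\qquad 1-\beta\le\frac{2\Delta}{\alpha D}<1.$$
For $k=\ell=1$, the right side of (6) is
$$1-2\eta+\frac\beta3\ \ge\ \frac43-\frac{8\Delta}{3\alpha D}\ >\ \frac43-\frac4{\alpha D}\ >\ \Delta.$$
Every scheme has type $(m-2,1,1)$, so Lemma 5.1 applies.

For part 2, start with $s=\lfloor D\rfloor+1$. At each step, let $S_\delta$ be the feasible set at noise level $\delta$ for the data observed so far, and choose the next matrix by Lemma 5.2(a). After $s-1$ steps, (5) gives
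$$r_1(S_\delta,\delta)\lessapprox\delta^{1-d/s}$$
uniformly in the data. Lemma 5.3 turns this into the same bound on the diameter. Since $1-d/s>\alpha$, the logarithms are absorbed. The scheme uses $s+2=\lfloor D\rfloor+3\le m$ measurements.

For part 3, start with $s=D+1$, and apply Lemma 5.2(b) until $s\le1$. At that point $r_1\le r_s$, and Lemma 5.3 finishes as before. To count the steps, let $\psi(s)=s+16\ln s$. On $(0,s]$ we have $\psi'\ge(s+16)/s$, so each step lowers $\psi$ by at least $1$. Since $\psi>1$ before every step, there are fewer than $\psi(D+1)$ steps. The total number of measurements is an integer below $D+16\ln(D+1)+4$, hence at most $m$. ∎

## 6 Conclusions

Under a covering number bound alone, the factor of two between single point and uniform stability is unavoidable for fixed measurements. Two rounds replace it by an additive term of order $\sqrt D$. Sequential measurements replace it by one or two extra measurements, when $\alpha D>12$.

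We have not determined the coefficient of $\sqrt D$, which lies between 1 and 2, or whether the logarithmic term for rank-1 measurements is needed. Our upper bounds do not treat symmetric rank-1 measurements, and we make no claim of computational efficiency.

## Appendix A: Proofs of Covering Number Bounds

### A.1 Useful Lemmas

For integers $q,P\ge1$ and $L\ge3$, let $\theta=(L^{-1},\dots,L^{-q})$ and $w=1/(PL^{q+1})$. For $p\in\mathbb Z^q$ with $\|p\|_\infty\le P$, define
$$t_p=\frac p{P+\theta^Tp},\qquad h_p=\frac1{PL^q(P+\theta^Tp)}.$$
Since $|\theta^Tp|\le P/2$, we have $\|t_p\|_\infty\le2$, $h_p\le1$, and $w/h_p\le3P/(2L)$.

**Lemma A.1.** For every $g\in\mathbb R^q$, there are $c\in[0,1/P]$ and $\tilde g\in\mathbb R^q$ with $\|g-\tilde g\|_\infty\le w$ such that $c+\tilde g^Tt_p\in h_p\mathbb Z$ for all $p$.

*Proof.* Let $Q=PL^q$, and let braces denote fractional parts. Choose $z_0\in\{0,\dots,L^q-1\}$ whose base-$L$ digit at $L^{i-1}$ is $\lfloor L\{-Qg^{(i)}\}\rfloor$, for $i=1,\dots,q$. Then $\{z_0L^{-i}\}$ is within $1/L$ of $\{-Qg^{(i)}\}$. Hence some $z\in\mathbb Z^q$ satisfies $\|Qg+z_0\theta-z\|_\infty\le1/L$.

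Put $c=z_0/Q$ and $\tilde g=(z-z_0\theta)/Q$. These satisfy the stated bounds, and
$$c+\tilde g^Tt_p=\frac{z_0(1-\theta^Tt_p)+z^Tt_p}Q=(z_0P+z^Tp)\,h_p.\qquad∎$$

**Lemma A.2.** After a permutation of coordinates, every $q$-dimensional subspace of $\mathbb R^n$ has the form $\{(t,Gt):t\in\mathbb R^q\}$ with $\|G\|_\infty\le1$.

*Proof.* In a basis matrix, choose a $q\times q$ minor of largest absolute value, and apply Cramer's rule. ∎

### A.2 Proof of Proposition 3.1

Let $\Omega_\delta$ be the set of centers of a minimal cover of $\delta^{\alpha'}E_\delta$ by balls of radius $\delta$. It lies within $\delta$ of $\delta^{\alpha'}E_\delta$, and hence within $O(\delta^{\alpha'})$ of the origin.

We have $N_{\Omega_\delta}(\rho)\lesssim\rho^{-d'}$ for all $\rho\le1$, uniformly in $\delta$. For $\rho\le2\delta$, use $|\Omega_\delta|\lesssim\delta^{-d'}$. For $2\delta\le\rho\le\delta^{\alpha'}$, cover $\delta^{\alpha'}E_\delta$ at radius $\rho/2$ using (1). For larger $\rho$, a bounded number of balls suffices.

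Let $\Omega$ be the union of $\{0\}$ and the sets $\Omega_\delta$ over small dyadic $\delta$. It is compact and lies in the unit ball. All but $O(\log(2/\rho))$ of these sets lie within $\rho$ of the origin. Thus $N_\Omega(\rho)\lesssim\rho^{-d'}\log(2/\rho)\lesssim\rho^{-d}$. ∎

### A.3 Proof of Proposition 3.2

Take $P=J$, and define
$$Z_p=\Big\{\sum_{i\ge0}w^iz_i:\ z_i\in h_p\mathbb Z,\ |z_i|\le5q\Big\}.$$
There are at most $CL^q$ choices for each $z_i$, with $C$ independent of $L$. Hence $N_{Z_p}(\rho)\lesssim\rho^{-\mu}$, where $\mu=\log(CL^q)/\log(PL^{q+1})$. As $L\to\infty$, we have $\mu\to q/(q+1)$. Fix $L$ with $m\mu\le s$. Let $E$ be the union of the sets $\{t_p\}\times Z_p^m$ and their images under coordinate permutations. Then $N_E(\rho)\lesssim\rho^{-s}$.

Given $g_0\in[-1,1]^q$, apply Lemma A.1 repeatedly. From $g_i$ obtain $(c_i,\tilde g_i)$, and set $g_{i+1}=(g_i-\tilde g_i)/w\in[-1,1]^q$. Then $g_0=\sum_iw^i\tilde g_i$ and $|c_i+\tilde g_i^Tt_p|\le1+4q$. So $c=\sum_iw^ic_i$ satisfies $c+g_0^Tt_p\in Z_p$ for all $p$.

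The kernel of any one-round scheme contains a $q$-dimensional subspace, which we write as in Lemma A.2. Applying the preceding paragraph to each row of $G$ gives $c\in\mathbb R^m$ such that all points $(t_p,c+Gt_p)$ lie in $E$. The scheme confuses these points.

A hyperplane $\nu^Tt=\zeta$, with $\nu\ne0$, contains $t_p$ only if $(\nu-\zeta\theta)^Tp=\zeta P$. This nontrivial equation holds for at most $(2P+1)^{q-1}$ of the $(2P+1)^q$ indices $p$. So in every partition of the indices into $J$ parts, the points $t_p$ of some part affinely span $\mathbb R^q$.

There are finitely many partitions. Hence, for some $\kappa>0$, the points $t_p$ cannot be covered by the $\kappa$-neighborhoods of $J$ hyperplanes. Projecting onto the first $q$ coordinates completes the proof. ∎

### A.4 Proof of Proposition 3.3

Let $q=\ell+1$, and let $K$ be a large constant depending only on $m$. For $\|p\|_\infty=P$, put
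$$Z_p=\big(h_p\mathbb Z+[-2qw,2qw]\big)\cap[-K,K].$$
Let $E_1$ be the union of the sets
$$\{t_p\}\times Z_p^k\times[-K,K]^{k_0},\qquad\|p\|_\infty=P,$$
and their images under coordinate permutations. Let $E_2$ be the sphere of radius $K/P$ about the origin, and let $E=E_1\cup E_2$.

*Covering numbers.* We have $N_{E_2}(\rho)\lesssim1+(P\rho)^{-m}$. If $p^{(i)}=\pm P$, then $\pm t_p^{(i)}+\theta^Tt_p=1$. Thus $E_1$ is a bounded subset of $O(1)$ affine hyperplanes, which gives (3).

For $\rho\le w$, we have $P\rho\le1$ and
$$N_{Z_p}(\rho)\lesssim\frac{\min\{1,w/h_p\}}\rho\lesssim\frac{\min\{1,P/L\}}\rho.$$
There are $O(P^\ell)$ indices with $\|p\|_\infty=P$, so (4) follows.

*Confused points.* Fix a scheme of type $(k_0,k,\ell)$, and set the first $k_0$ data to zero. This determines the first $k_0+k$ matrices. Choose a subspace $W$ of dimension $q+k$ annihilated by the first $k_0$ of them, and a subspace $V\subset W$ of dimension $q$ annihilated by the next $k$. By two applications of Lemma A.2, after permuting coordinates,
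$$W=\{(x,Hx):x\in\mathbb R^{q+k}\},\qquad V=\{v(t):t\in\mathbb R^q\},$$
where $v(t)=(t,Gt,H(t,Gt))$, and the entries of $G$ and $H$ lie in $[-1,1]$.

Apply Lemma A.1 to each row of $G$. Since $|(g-\tilde g)^Tt_p|\le2qw$, we obtain $c\in[0,1/P]^k$ with $c+Gt_p\in Z_p^k$ for all $p$ with $\|p\|_\infty=P$. Let
$$X_*=(0,c,H(0,c))\in W.$$
Then $\|X_*\|\lesssim1/P$ and $X_*+v(t_p)\in E_1$ for all these $p$. Set the next $k$ data to $\langle A_j,X_*\rangle$. Every point of $X_*+V$ agrees with the data so far, and the last $\ell$ matrices are now determined.

Since $\dim V=\ell+1$, these matrices annihilate $v(\tau)$ for some $\tau$ with $\|\tau\|_\infty=1$. Let $p$ be a nearest integer vector to $P\tau$. Then $\|p\|_\infty=P$, and
$$\Big\|t_p-\frac P{P+\theta^Tp}\,\tau\Big\|_\infty\le\frac1P.$$
Put $X=X_*+v(t_p)\in E_1$. The line $X+\mathbb Rv(\tau)$ contains a point of norm at most $C/P$, where $C$ depends only on $m$ and not on $K$. Taking $K\ge C$, the line meets $E_2$ in a point $Y$.

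The scheme confuses $X$ and $Y$. Finally, $\|X\|\ge\|t_p\|_\infty\ge2/3$, while $\|Y\|=K/P\le1/6$ for $P\ge6K$. ∎

### A.5 Proof of Proposition 3.5

Each ball of radius $\rho$ contributes $\rho^s$ to $r^s$, so there are at most $(r/\rho)^s$ of them. Those whose centers lie in a given ball of radius $\tau\rho$ can be replaced by one ball of dyadic radius at most $4\tau\rho$. If that radius exceeds $1$, use the unit ball instead. By optimality of the cover, there are at most $(4\tau)^s$ such balls. ∎

## Appendix B: Proofs of Fourier Estimates

For a finite set $\mathcal C$ of matrices, let
$$\Gamma(B)=\mathbb E_\gamma\Big|\sum_{Z\in\mathcal C}e^{\mathrm i\gamma\langle B,Z\rangle}\Big|.$$
In this appendix, $\lessapprox$ hides powers of $\log(2R)$, and constants depend only on $s,n_1,n_2$. In Lemma 5.2 we have $R\le1/\delta$, so the two conventions agree. Integrating first over $a$ and then over $b$ gives
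$$\mathbb Ee^{\mathrm ia^TZb}=\prod_i\big(1+\sigma_i(Z)^2\big)^{-1/2}.\tag{8}$$

**Lemma B.1.** If $s\ge2$ and $\mathcal C$ is an $(s,R)$-set, then $\mathbb E\Gamma(ab^T+a'b'^T)\lessapprox R^{s-1}$.

*Proof.* Let $B=ab^T+a'b'^T$. For fixed $\gamma\neq0$, (8) gives
$$\mathbb E\Big|\sum_Ze^{\mathrm i\gamma\langle B,Z\rangle}\Big|^2\le\sum_{Z,Z'}\frac1{1+\gamma^2\|Z-Z'\|^2}.$$
Fix $Z$. The points $Z'$ within distance $1$ contribute $O(1)$. Those at distance between $\tau$ and $2\tau$, for $1\le\tau\le R$, contribute $O(\tau^{s-2}/\gamma^2)$. Those beyond distance $R$ contribute at most $R^{s-2}/\gamma^2$. The double sum is therefore $\lessapprox R^{2s-2}(1+\gamma^{-2})$.

Take square roots, and also use the trivial bound $|\mathcal C|\le R^s$. This gives
$$\mathbb E\Gamma(B)\lessapprox R^{s-1}\,\mathbb E\min\{R,1+1/|\gamma|\}\lessapprox R^{s-1}.\qquad∎$$

For rank-1 measurements this argument fails, because (8) decays too slowly when $Z$ is close to rank 1. The next lemma replaces it.

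**Lemma B.2.** Let $f(a,b)$ be a Borel function with $|f|\le1$, and put $\hat f(Z)=\mathbb E[f(a,b)e^{\mathrm ia^TZb}]$. Let $0<\lambda\le1$ and $\kappa=\sqrt{2\ln(8/\lambda^2)}$. Every finite set $\mathcal L$ on which $|\hat f|\ge\lambda$ can be covered by $O(\lambda^{-16})$ balls of radius $O(\kappa/\lambda)$.

*Proof.* We use a standard form of Bessel's inequality. Suppose that $J$ unit vectors in a Hilbert space have pairwise inner products of modulus at most $\mu^2/2$. Suppose also that each has inner product of modulus at least $\mu$ with one vector of norm at most $1$. Summing them with suitable phases gives $J^2\mu^2\le J+J^2\mu^2/2$, so
$$J\le2/\mu^2.\tag{9}$$

*Step 1: for every unit vector $u$, the set $\{Z^Tu:Z\in\mathcal L\}$ can be covered by $512\lambda^{-6}$ balls of radius $16\kappa/\lambda$.*

For each $a$, let
$$T_a=\{z:\ |\mathbb E_bf(a,b)e^{\mathrm iz^Tb}|\ge\lambda/2\}.$$
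The functions $e^{\mathrm iz^Tb}$ and $e^{\mathrm iz'^Tb}$ have inner product $e^{-\|z-z'\|^2/2}$. By (9) with $\mu=\lambda/2$, the set $T_a$ can be covered by $8/\lambda^2$ balls of radius $\kappa$.

Fix $Z\in\mathcal L$. The event $Z^Ta\in T_a$ has probability $p\ge\lambda/2$. Obtain $\bar a$ from $a$ by resampling its component along $u$. By the Cauchy–Schwarz inequality, the event holds for both $a$ and $\bar a$ with probability at least $p^2$. Given $a$, the probability that $\|a-\bar a\|<\lambda/4$ is at most $\lambda/4$. Thus, with probability at least $p^2-p\lambda/4\ge\lambda^2/8$,
$$Z^Ta\in T_a,\qquad Z^T\bar a\in T_{\bar a},\qquad\|a-\bar a\|\ge\lambda/4.\tag{10}$$

Take a maximal subset of $\mathcal L$ whose vectors $Z^Tu$ are pairwise more than $16\kappa/\lambda$ apart, and let $J$ be its size. Some pair $(a,\bar a)$ satisfies (10) for at least $J\lambda^2/8$ of its members.

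Assign to each of these members a ball of the cover of $T_a$ that contains $Z^Ta$, and a ball of the cover of $T_{\bar a}$ that contains $Z^T\bar a$. Two members $Z,Z'$ with the same balls would have $\|(Z-Z')^T(a-\bar a)\|\le4\kappa$. Since $a-\bar a$ is a multiple of $u$, this contradicts their separation. Hence $J\lambda^2/8\le64/\lambda^4$, which proves Step 1. By symmetry, the same holds for $\{Zv:Z\in\mathcal L\}$ and every unit vector $v$.

*Step 2: partition into classes.*

Call $Z,Z'$ *linked* if $\sigma_1(Z-Z')\sigma_2(Z-Z')\le2/\lambda^2$. By (8) and (9), a pairwise unlinked subset of $\mathcal L$ has at most $2/\lambda^2$ members. Choosing a maximal one, we partition $\mathcal L$ into at most $2/\lambda^2$ groups, each linked to a common matrix $Z_0$.

Within a group, choose a remaining member $Z_1$ that maximizes $\|Z_1-Z_0\|_2$. Remove all remaining members linked to $Z_1$ as one class, and repeat. The chosen matrices $Z_1$ are pairwise unlinked. So there are at most $4/\lambda^4$ classes in all.

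*Step 3: each class is determined by one row and one column, up to $O(1/\lambda)$.*

Fix a class, and translate so that $Z_0=0$. Let $\sigma=\|Z_1\|_2$, with singular vectors $u,v$. Let $Z$ belong to the class, so that $\|Z\|_2\le\sigma$. For unit vectors $u'\perp u$ and $v'\perp v$, put
$$M=[u,u']^TZ[v,v'],\qquad M'=[u,u']^TZ_1[v,v']=\operatorname{diag}(\sigma,z).$$
The matrices $0,Z,Z_1$ are pairwise linked, and compression does not increase singular values. So $M$, $M'$, and $M-M'$ have determinants of modulus at most $2/\lambda^2$. Now
$$\sigma M_{22}+zM_{11}=\det M+\det M'-\det(M-M'),$$
and $|zM_{11}|\le|z|\sigma\le2/\lambda^2$. Therefore $|M_{22}|^2\le\sigma|M_{22}|\le8/\lambda^2$. This shows that
$$\|(I-uu^T)Z(I-vv^T)\|_2\le3/\lambda.$$

Two members of a class whose vectors $Z^Tu$ and $Zv$ agree to within $O(\kappa/\lambda)$ are thus within $O(\kappa/\lambda)$ of each other. Applying Step 1 to $u$ and $v$ in each class gives $O(\lambda^{-4-6-6})$ balls. ∎

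**Lemma B.3.** If $s>1$ and $\mathcal C$ is an $(s,R)$-set, then $\mathbb E\Gamma(ab^T)\lessapprox R^{s-\omega}$, where $\omega=s/(s+16)$.

*Proof.* Fix $\gamma\ne0$, and put $t=\min\{|\gamma|,1\}$. Let $f$ be the conjugate phase of $\sum_Ze^{\mathrm i\gamma a^TZb}$. Then
$$\mathbb E_{a,b}\Big|\sum_Ze^{\mathrm i\gamma a^TZb}\Big|\le\sum_Z|\hat f(\gamma Z)|=\int_0^1n(\lambda)\,d\lambda,$$
where $n(\lambda)$ is the number of $Z\in\mathcal C$ with $|\hat f(\gamma Z)|\ge\lambda$.

We always have $n(\lambda)\le R^s$. For $\lambda\ge1/R$, Lemma B.2 and the definition of an $(s,R)$-set give $n(\lambda)\lessapprox\lambda^{-16}(\lambda t)^{-s}$. Split the integral at $\lambda_0=(tR)^{-\omega}\ge1/R$ to obtain
$$\int_0^1n(\lambda)\,d\lambda\lessapprox R^s\lambda_0+t^{-s}\lambda_0^{-(s+15)}=2R^{s-\omega}t^{-\omega}.$$
If $\lambda_0>1$, this follows from $n(\lambda)\le R^s$ alone. Since $\omega<1$, the expectation $\mathbb E_\gamma t^{-\omega}$ is finite, which completes the proof. ∎
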